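# A Local-Span View of the Label Noise Transition Matrix: Optimal Estimation from Posteriors That Stay Wrong

Claude

*Autonomous unpublished manuscript*

## Abstract

We study estimation of the label noise transition matrix $T$ when the fitted posterior is inaccurate. The bilevel method ROBOT of Lin et al. (2023) has an $n^{-1/4}$ error bound and tolerates one wrong posterior. We show that, for expressive models, its identifiability assumption forces deterministic clean labels. We instead allow the clean posteriors to range over any known compact set, such as the vectors with at most $s$ nonzero entries. We give a necessary and sufficient condition for estimating $T$ at rate $n^{-1/2}$ from a posterior estimate that may be off by a fixed amount at *every* input. The condition requires neither anchor points nor sufficiently scattered posteriors. Under it, a new estimator, *LOcal Span Annihilation* (LOSA), has error $O(n^{-1/2}+(\log N)/n)$, where $N$ is the covering number of the model at one fixed scale. We prove a matching minimax lower bound. For sparse posteriors there is a dichotomy: near any given problem, either these guarantees hold or $T$ is not identifiable.

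## 1 Introduction

Large training sets usually contain wrong labels. Loss correction removes their effect if the probabilities of the label flips are known (Patrini et al., 2017). In practice these probabilities must be learned from the noisy data.

Let $X$ be an input with clean label $Y\in[K]$ and observed label $\tilde Y$. Under class-dependent noise, the clean posterior $f(x)$ and the noisy posterior $g(x)$ satisfy $g(x)=Tf(x)$, where $T_{ij}=P(\tilde Y=i\mid Y=j)$. The task is to estimate $T$ from samples of $(X,\tilde Y)$.

Anchor-based methods (Liu & Tao, 2016; Patrini et al., 2017) and volume minimization (Li et al., 2021) enclose the fitted values of $g$ in a simplex. Lin et al. (2023) showed that one bad fitted value can ruin such an estimate, and proposed ROBOT, which selects $T$ through the sample mean of a robust loss. Their Theorems 1 and 2 give identifiability and an excess-risk bound. With strong convexity, and with the inner solution treated as given, the resulting bound on the error in $T$ has order $n^{-1/4}$ up to logarithms.

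Two recent works obtain faster rates. De Juan et al. (2026) reach $n^{-1/2}$ plus a bias, which does not vanish without anchor points. Zhang et al. (2026) reach $n^{-1/2}$ in a correctly specified softmax model with known features. Appendix B discusses further work.

We ask when $T$ can be estimated at rate $n^{-1/2}$ if there are no anchor points, there is no parametric model, and the posterior estimate does not converge. The idea is easiest to see when each input has at most $s$ possible classes. If even a rough estimate gives substantial probability to $s$ classes, every other class has probability exactly zero. Each such zero is an exact linear equation for a row of $T^{-1}$, and held-out labels give a sample-mean version of it. The rough estimate only selects the equations, so its small errors cause no bias.

**Contribution.**

- **Identifiability.** For every compact set of admissible posteriors, we characterize when root-$n$ estimation with a fixed tolerance is possible (Theorem 1). ROBOT's robust-loss, injectivity and strong convexity assumptions are not needed.
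- **Optimal rate.** LOSA attains $n^{-1/2}+(\log N)/n$, with no additive term for the scale of the cover (Theorem 2). No estimator improves this rate (Theorem 3).
- **Stability.** Small errors at all inputs cost nothing in the rate, and arbitrary errors at $m$ inputs cost $O(m/n)$ (Proposition 2).

## 2 Local Spans of Clean Posteriors

**Preliminaries.** Let $K\ge2$, and let $\Delta\subset\mathbb R^K$ be the probability simplex with vertices $e_1,\dots,e_K$. We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the operator norm, and $d_W$ for the 1-Wasserstein distance. For $J\subset[K]$, let $\mathbb R^J=\operatorname{span}\{e_j:j\in J\}$.

Let $\mathcal T$ be the set of column-stochastic matrices with $T_{jj}\ge T_{ij}$ for all $i,j$. Each has $\|T\|\le\sqrt K$. We call $T\in\mathcal T$ *regular* if it is invertible and these inequalities are strict for $i\ne j$.

Fix a known compact set $S\subset\Delta$ that spans $\mathbb R^K$. A *problem* consists of a law of $X$ on $\mathcal X=\mathbb R^d$, a measurable $f:\mathcal X\to S$, and a matrix $T\in\mathcal T$.

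Our results hold uniformly near a *reference pair* $(T_0,\mu_0)$, where $T_0$ is regular and $\mu_0$ is a probability law on $S$. Let $\Gamma(\rho)$ be the set of problems for which the law of $g(X)$ is within $d_W$-distance $\rho$ of the law of $T_0Z$, $Z\sim\mu_0$. LOSA does not use the reference pair, so one may take it to be the true matrix and the true law of $f(X)$. Unless stated otherwise, positive constants $c,C$ depend only on $K,S,T_0,\mu_0$ and may change between lines.

### 2.1 ROBOT and Its Limitation

For each candidate $T$, ROBOT fits a classifier by forward-corrected cross entropy. It then scores that classifier by mean absolute error (MAE) or reverse cross entropy (RCE). Its identifiability theorem assumes that the clean posterior uniquely minimizes the clean robust risk (Assumption 1), and that different matrices give different fits (Assumption 2).

De Juan et al. (2026) remark that Assumption 1 often fails. The next result shows what it requires of an expressive model.

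**Proposition 1.** *Suppose the model contains the clean posterior $f$ and a hard Bayes rule $x\mapsto e_{\arg\max_j f_j(x)}$. Then Assumption 1 of Lin et al., with MAE or RCE, implies that $f(X)$ is one-hot almost surely. If the true matrix is also regular with positive entries, then $f$ is the unique inner solution for all $T$ in a nonempty open subset of $\mathcal T$. Hence Assumption 2 fails.*

See Appendix A.1 for the proof. For such models, ROBOT's theorem concerns at most the case $S=\{e_1,\dots,e_K\}$.

### 2.2 Uniqueness and Rigidity

For $u\in\Delta$ and $z\in S$, put
$$V_t(u)=\operatorname{span}\{z'\in S:|z'-u|\le t\},\qquad L(z)=\bigcap_{t>0}V_t(z).$$
We call $L(z)$ the *local span* of $S$ at $z$.

**Definition 1.** *The reference pair satisfies*

- ***(U)** uniqueness, if $T_0$ is the only $T\in\mathcal T$ such that $T_0z\in TS$ for $\mu_0$-almost every $z$;*
- ***(R)** rigidity, if $A=0$ is the only matrix such that $\mathbf 1^\top A=0$ and $Az\in L(z)$ for $\mu_0$-almost every $z$.*

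**Example 1 (deterministic labels).** For $S=\{e_1,\dots,e_K\}$, both conditions hold whenever every class has positive probability.

**Example 2 (sparse posteriors).** Let $S_s$ consist of the points of $\Delta$ with at most $s$ nonzero entries, where $1\le s<K$. Let $E_k$ consist of those with exactly $s$ nonzero entries and $z_k=0$.

1. (R) holds if and only if, for each $k$, the restriction of $\mu_0$ to $E_k$ is not carried by a proper subspace of $\{z\in\mathbb R^K:z_k=0\}$.
2. Let $\mathcal J$ be a family of $s$-element subsets of $[K]$ such that, for all $j\ne k$, some member contains $j$ and omits $k$. If $\operatorname{supp}\mu_0$ contains a nonempty relatively open part of each face $\Delta\cap\mathbb R^J$, $J\in\mathcal J$, then (U) and (R) hold.

Appendix A.2 proves both examples. For instance, let $\mathcal J$ be the $K$ cyclic intervals of length $s$, and concentrate $\mu_0$ near the centers of these faces. Then no clean probability exceeds $1/s+h$, with $h$ as small as we like.

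For $s\ge2$, this example has no approximate anchor points. The minimal false discovery rate in the bound of de Juan et al. (2026, Theorem 1) is at least $1-1/s-h$. For $s>K/2$, sufficient scattering fails too. It requires the convex hull of the posteriors to contain the ball inscribed in $\Delta$, and that ball has points with a coordinate equal to $2/K$.

## 3 LOcal Span Annihilation (LOSA)

Conditions (U) and (R) concern exact posteriors. We now turn them into estimating equations that remain exact when the posteriors are known only roughly.

### 3.1 Methods

Let $P_t(u)$ be the orthogonal projector onto $V_t(u)^\perp$. If $u$ is within $t$ of $f(x)$, then $P_t(u)f(x)=0$, and so
$$\mathbb E\big[P_t(u)\,T^{-1}e_{\tilde Y}\mid X=x\big]=0.$$
We combine the radii above a threshold $r\ge0$ in the weight
$$W_r(u)=\int_0^\infty 2(t-r)_+\,P_t(u)\,dt.$$
The integral is finite because $P_t(u)=0$ for $t\ge\sqrt2$.

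LOSA takes a validation sample $(X_i,\tilde Y_i)_{i\le n}$, estimates $\hat g_i\in\Delta$ of $g(X_i)$, and a tolerance $\tau\ge0$. The *inner step* is a forward fit:
$$(\bar T,\hat z_1,\dots,\hat z_n)\in\arg\min_{T'\in\mathcal T,\ z_i'\in S}\ \frac1n\sum_{i=1}^n|T'z_i'-\hat g_i|. \tag{1}$$
The *outer step* is linear least squares. With $r=\sqrt\tau$, let
$$H(B)=\frac1n\sum_{i=1}^nW_r(\hat z_i)\,B\,e_{\tilde Y_i}\hat z_i^\top,\qquad \hat B\in\arg\min_{\mathbf 1^\top B=\mathbf 1^\top}|H(B)|. \tag{2}$$
The output is $\hat T\in\arg\min_{T'\in\mathcal T}|\hat BT'-I|$. All minimizers and covers are chosen measurably.

**Fitting the posterior.** Any procedure that does not use the validation labels may supply $\hat g_i$. For Theorem 2 we use the following one, which ignores small discrepancies.

Let $\mathcal F$ be a class of maps $\mathcal X\to\Delta$. Let $N_\varepsilon$ be its largest $\varepsilon$-covering number on $2n$ inputs, in the metric $\max_i|h(x_i)-h'(x_i)|$. This is at most its sup-norm covering number. Set $\alpha=3\sqrt K\varepsilon$ and $\tau=5\alpha$. Given $2n$ samples:

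1. Using only the inputs, choose a minimal $\Delta$-valued $\varepsilon$-cover of $\mathcal F$. Multiply its members by those of a minimal $\varepsilon$-net of $\mathcal T$. This gives a finite set $G\subset\Delta^{2n}$.
2. Pair the samples. In each pair, a fair coin sends one sample to training and the other to validation.
3. Choose $\hat g\in\arg\min_{q\in G}\max_{q'\in G}D(q,q')$, where
$$D(q,q')=\sum_{i\text{ training}}\mathbb 1\{|q_i-q'_i|>4\alpha\}\big(|e_{\tilde Y_i}-q_i|^2-|e_{\tilde Y_i}-q'_i|^2\big). \tag{3}$$

LOSA then uses the validation coordinates of $\hat g$.

### 3.2 Theoretical Analysis of LOSA

We first show that (U) and (R) are exactly the right assumptions. We then give the finite-sample rate, the stability bound behind it, and the lower bounds.

**Theorem 1** (Identifiability). *For every $S$ and every reference pair, the following are equivalent.*

*(a) Conditions (U) and (R) hold.*

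*(b) There are $\rho,\tau,C>0$ and an estimator, using $n$ samples and a supplied function $\hat g:\mathcal X\to\Delta$, such that*
$$\mathbb E|\hat T-T|\le C/\sqrt n$$
*for every $n$, every problem in $\Gamma(\rho)$, and every $\hat g$ with $|\hat g(X)-g(X)|\le\tau$ almost surely.*

*When they hold, LOSA is such an estimator. For $S=S_s$, they are also equivalent to:*

*(c) For some $\rho>0$, the law of $(X,\tilde Y)$ determines $T$ within $\Gamma(\rho)$.*

See Appendix A.7 for the proof. The tolerance in (b) does not shrink with $n$. For sparse posteriors, LOSA succeeds whenever *any* method can be consistent throughout a neighborhood.

**Theorem 2** (Finite Sample Rate). *Assume (U) and (R). There are $\rho,\varepsilon_0,C>0$ with the following property. Let $0<\varepsilon\le\varepsilon_0$, let $\mathcal F$ be any class, and consider a problem in $\Gamma(\rho)$ whose clean posterior is within $\varepsilon$ of a member of $\mathcal F$ in sup norm. For every $\delta\in(0,1)$, LOSA with the fit (3) satisfies, with probability at least $1-\delta$,*
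$$|\hat T-T|\le C\left(\sqrt{\frac{\log(2/\delta)}n}+\frac{\log(N_\varepsilon/\varepsilon)}n\right). \tag{4}$$
*The constants do not depend on $\mathcal F$, $\varepsilon$, $n$, $\delta$ or the input dimension.*

The proof is in Appendix A.5. The bound includes the cost of training the classifier. Unlike Theorem 2 of Lin et al., it has no additive $\varepsilon$, so $\varepsilon$ may be held fixed.

In particular, every equicontinuous class on a compact domain gives the rate $n^{-1/2}$. This includes Hölder balls of arbitrarily low smoothness in any dimension. Smoothness and dimension affect only the $O(1/n)$ term. For these classes, letting $\varepsilon$ decrease slowly with $n$ avoids the need to know $\varepsilon_0$.

**Proposition 2** (Stability). *Assume (U) and (R). There are $\rho,\tau_0,C>0$ such that the following holds on $\Gamma(\rho)$ for all $\tau\in[0,\tau_0]$ and $\delta\in(0,1)$. Suppose that, given all $X_i$ and $\hat g_i$, the validation labels are independent with laws $g(X_i)$. An adversary may then overwrite $m$ of them. With probability at least $1-\delta$,*
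$$|\hat T-T|\le C\left(\sqrt{\frac{\log(2/\delta)}n}+\mathcal E_\tau+\frac mn\right),\qquad \mathcal E_\tau=\frac1n\sum_{i=1}^n\big(|\hat g_i-g(X_i)|-\tau\big)_+^2 .$$

See Appendix A.4 for the proof. Each arbitrarily wrong posterior adds at most $2/n$ to $\mathcal E_\tau$. This is the order that Lin et al. obtain for a single point under Hessian conditions, and here all other posteriors may be wrong by $\tau$ as well. With $\tau=0$, LOSA has no tuning parameter and its bias is quadratic in the posterior error.

**Theorem 3** (Optimality). *For every $S$, every reference pair and every $\rho>0$, there is $c>0$ such that the following hold for all $n$.*

*(i) For every $N\ge2$ there is a class $\mathcal F$ of $N$ functions such that every estimator based on $n$ samples has*
$$|\hat T-T|\ge c\min\left\{1,\ \frac1{\sqrt n}+\frac{\log N}n\right\}$$
*with probability at least $1/4$ on some problem in $\Gamma(\rho)$ with $f\in\mathcal F$.*

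*(ii) For every $\beta\in(0,1]$, every estimator that is also given $\hat g$ has $|\hat T-T|\ge c\beta$ with probability at least $1/4$ for some problem in $\Gamma(\rho)$ and some $\hat g$ with $\mathbb E|\hat g(X)-g(X)|^2\le\beta$.*

The proof is in Appendix A.8. Thus, under (U) and (R), the worst-case sample complexity of reaching a small error $\zeta$ with a class of size $N$ is $\Theta(\zeta^{-2}+\zeta^{-1}\log N)$. Table 1 summarizes the comparison.

**Table 1:** Guarantees for estimating $T$.

| Method | Structure needed for consistency | Bound on the error in $T$ |
|---|---|---|
| ROBOT (Lin et al., 2023) | Assumptions 1 and 2; see Proposition 1 | $\tilde O(n^{-1/4})$ under strong convexity |
| de Juan et al. (2026) | Anchor points | $n^{-1/2}$ plus anchor bias and excess risk |
| Zhang et al. (2026) | Parametric softmax posterior | $n^{-1/2}$, asymptotically |
| LOSA | (U) and (R) for a known $S$ | $n^{-1/2}+(\log N_\varepsilon)/n$ at fixed $\varepsilon$; minimax |

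**Remark 1** (Approximate models). In Proposition 2, suppose the labels have arbitrary conditional laws $q_i$ in place of $g(X_i)$. The bound then gains only the term $Cn^{-1}\sum_i|q_i-g(X_i)|$; see (7). This covers nearly sparse posteriors and mildly instance-dependent noise.

## 4 Conclusion

Uniqueness and rigidity determine exactly when a transition matrix can be estimated at the parametric rate from a persistently inaccurate posterior. Under these conditions LOSA is minimax optimal in the sample size and the model's entropy.

The results are statistical. The constants depend on $K$ and the reference pair through compactness arguments, we claim no efficient algorithm for (1) or (3), and we report no experiments. The results also require knowledge of $S$. They do not replace anchor-based guarantees for unrestricted posteriors, where $S=\Delta$ and Theorem 1 rules out (b). Nor do they cover every restricted model, lacking a hard Bayes rule, in which ROBOT's assumptions might hold.

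## References

- Aharon, Elad and Bruckstein. On the uniqueness of overcomplete dictionaries, and a practical way to retrieve them. *Linear Algebra Appl.*, 2006.
- Balakrishnan, Kennedy and Wasserman. The fundamental limits of structure-agnostic functional estimation. Preprint, 2023.
- Barbarino, Gillis and Saha. Robustness of minimum-volume nonnegative matrix factorization under an expanded sufficiently scattered condition. arXiv:2511.04291, 2025.
- Birgé. Approximation dans les espaces métriques et théorie de l'estimation. *Z. Wahrsch. Verw. Gebiete*, 1983.
- Chernozhukov et al. Double/debiased machine learning for treatment and structural parameters. *Econometrics J.*, 2018.
- Cohen and Gillis. Identifiability of complete dictionary learning. *SIAM J. Math. Data Sci.*, 2019.
- de Juan, Mazuelas, Zhu and Scott. Estimation of the label-noise transition matrix with performance guarantees via selective classification. arXiv:2609.39829, 2026.
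- Garfinkle and Hillar. On the uniqueness and stability of dictionaries for sparse representation of noisy signals. *IEEE Trans. Signal Process.*, 2019.
- Ingster and Suslina. *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, 2003.
- Li, Liu, Han, Niu and Sugiyama. Provably end-to-end label-noise learning without anchor points. *ICML*, 2021.
- Lin, Pi, Zhang, Xia, Gao, Zhou, Liu and Han. A holistic view of label noise transition matrix in deep learning and beyond. *ICLR*, 2023.
- Liu and Tao. Classification with noisy labels by importance reweighting. *IEEE TPAMI*, 2016.
- Massart and Nédélec. Risk bounds for statistical learning. *Ann. Statist.*, 2006.
- Northcutt, Jiang and Chuang. Confident learning: Estimating uncertainty in dataset labels. *JAIR*, 2021.
- Patrini, Rozza, Menon, Nock and Qu. Making deep neural networks robust to label noise: A loss correction approach. *CVPR*, 2017.
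- Vidal, Ma and Sastry. Generalized principal component analysis (GPCA). *IEEE TPAMI*, 2005.
- Yao et al. Dual T: Reducing estimation error for transition matrix in label-noise learning. *NeurIPS*, 2020.
- Zhang, Tian and Li. Neyman–Pearson multiclass classification under label noise via empirical likelihood. arXiv:2603.21623, 2026.

## A Proofs

### A.1 Proof of Proposition 1

For a prediction $h\in\Delta$ and a label $y$, both robust losses are positive multiples of $1-h_y$. The hard Bayes rule therefore minimizes the clean robust risk. By Assumption 1 it equals $f$ almost surely.

Let $T^*$ be the true matrix, with columns $t_j$. At an input with $f(x)=e_j$, the inner objective is the convex function $z\mapsto-\sum_iT^*_{ij}\log(Tz)_i$. Its derivative at $e_j$ in the direction $e_k-e_j$ is
$$1-\sum_iT^*_{ij}T_{ik}/T_{ij}.$$
Put $w^j=(T^*)^{-\top}(e_j-\mathbf 1)$, so that $\langle w^j,t_k\rangle=-\mathbb 1\{k\ne j\}$. Define $T_{ij}=T^*_{ij}(1-\eta w^j_i)$. For small $\eta>0$ this matrix is stochastic, positive and regular. For $k\ne j$, the derivative equals
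$$1-\sum_i\frac{T_{ik}}{1-\eta w_i^j}=\eta+O(\eta^2)>0.$$
These strict inequalities persist in a neighborhood of $T$. By convexity, $e_j$ is then the unique minimizer over $\Delta$, for every $j$. So $f$ is the unique inner solution there, up to null sets. Assumption 1 implies that only one parameter represents $f$, so Assumption 2 fails. ∎

### A.2 Proofs for the Examples

Suppose $z\in S_s$ has support $J$ of size $s$. All nearby points of $S_s$ have the same support, so $L(z)=\mathbb R^J$. If the support is smaller, then $(1-t)z+te_k\in S_s$ for every $k$, so $L(z)=\mathbb R^K$.

*Part 1.* Suppose $A\neq0$ violates (R). Its columns sum to zero, so some row $k$ has a nonzero off-diagonal entry. Let $a$ be that row with its $k$th entry set to zero. Then
$$a\ne0,\qquad a_k=0,\qquad \langle a,z\rangle=0\ \text{ for $\mu_0$-almost every }z\in E_k. \tag{5}$$
Conversely, if (5) holds, then $e_ka^\top-\operatorname{diag}(a)$ violates (R). This proves part 1.

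*Part 2.* If (5) held, then $a$ would be orthogonal to $\mathbb R^J$ for every $J\in\mathcal J$ omitting $k$. These sets cover $[K]\setminus\{k\}$, so $a=0$. Hence (R) holds.

Suppose $T_0z\in TS_s$ almost surely. By closedness this holds on $\operatorname{supp}\mu_0$, which spans $\mathbb R^K$. So $T$ is invertible. By homogeneity, $B=T^{-1}T_0$ maps an open subset of each $\mathbb R^J$, $J\in\mathcal J$, into the union of the $s$-dimensional coordinate subspaces. A finite union of proper subspaces has empty interior, so $B\mathbb R^J$ is one of these coordinate subspaces.

Intersecting over the sets $J\ni j$ shows that $Be_j$ lies on a coordinate axis. Since $\mathbf 1^\top B=\mathbf 1^\top$, the matrix $B$ is a permutation. Regularity of $T_0$ and $T\in\mathcal T$ force $B=I$. This proves (U). Example 1 is the case $s=1$. ∎

### A.3 Geometric Lemmas

**Lemma 1.** *Let $u,u'\in\Delta$, $z\in S$ and $r,r'\ge0$. Then $0\preceq W_r(u)\preceq2I$, $\ker W_0(z)=L(z)$, and*
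$$|W_r(u)z|\le(|u-z|-r)_+^2,\qquad \|W_r(u)-W_{r'}(u')\|\le3\big(|r-r'|+|u-u'|\big).$$

*Proof.* The first claim follows from $P_t(u)=0$ for $t\ge\sqrt2$. The projectors decrease with $t$, which gives the kernel. Since $P_t(u)z=0$ for $t\ge|u-z|$, integration gives the bound on $|W_r(u)z|$.

Put $h=|u-u'|$. The inclusion $V_t(u')\subset V_{t+h}(u)$ gives $P_t(u')\succeq P_{t+h}(u)$. Thus $W_{r'}(u')\succeq W_{r'+h}(u)$. Directly from the definition, $\|W_{r'+h}(u)-W_r(u)\|\le2\sqrt2\,|r'+h-r|$. Exchanging the two pairs of arguments proves the last bound. ∎

Let $\mathcal N(\eta)$ be the set of pairs $(T,\mu)$, with $T\in\mathcal T$ and $\mu$ a law on $S$, such that $|T-T_0|+d_W(\mu,\mu_0)\le\eta$. Define
$$M_\mu(A)=\int W_0(z)Azz^\top d\mu(z),\qquad \Phi_{T,\mu}(T')=\int\operatorname{dist}(Tz,T'S)\,d\mu(z).$$

**Lemma 2.** *Assume (U) and (R). There is $\eta>0$ such that every $(T,\mu)\in\mathcal N(2\eta)$ satisfies:*

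*(i) $\|T^{-1}\|\le C$, and $|M_\mu(A)|\ge c|A|$ whenever $\mathbf 1^\top A=0$;*

*(ii) $|T'-T|\le C\,\Phi_{T,\mu}(T')$ for all $T'\in\mathcal T$.*

*Moreover, for some $\rho>0$, every problem in $\Gamma(\rho)$ has $(T,\operatorname{law}f(X))\in\mathcal N(\eta)$.*

*Proof.* (i) By Lemma 1 and (R),
$$\langle A,M_{\mu_0}(A)\rangle=\int(Az)^\top W_0(z)Az\,d\mu_0>0$$
for every nonzero $A$ with $\mathbf 1^\top A=0$. Compactness of the unit sphere gives the bound at $\mu_0$. The map $z\mapsto W_0(z)Azz^\top$ is $C|A|$-Lipschitz, so the bound persists for small $\eta$. The bound on $T^{-1}$ follows by continuity.

(ii) Put $A=T^{-1}T'-I$. Then $\mathbf 1^\top A=0$, and $|A|$ is comparable to $|T'-T|$. For $z\in S$, let $z'\in S$ attain $d_z=\operatorname{dist}(Tz,T'S)$. The vector $v=z-z'-Az'$ has $|v|\le Cd_z$, so $|z-z'|\le|A|+Cd_z$. Write
$$Az=A(z-z')+z-z'-v.$$
Lemma 1 gives $W_0(z)z=0$ and $|W_0(z)z'|\le|z-z'|^2$. Since $d_z\le\sqrt2$, it follows that $|W_0(z)Az|\le C(|A|^2+d_z)$. Integrating and using (i),
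$$c|A|\le C|A|^2+C\,\Phi_{T,\mu}(T').$$
This proves (ii) for $|T'-T|\le a_0$, where $a_0>0$ remains valid if $\eta$ is decreased.

The function $\Phi_0=\Phi_{T_0,\mu_0}$ is continuous on $\mathcal T$. By (U) it vanishes only at $T_0$, so it is at least some $c_0>0$ where $|T'-T_0|\ge a_0/2$. Also $|\Phi_{T,\mu}-\Phi_0|\le2\sqrt K\eta$. For small $\eta$, therefore, $|T'-T|>a_0$ implies $\Phi_{T,\mu}(T')\ge c_0/2$. Since $\mathcal T$ is bounded, (ii) follows.

Finally, take a problem in $\Gamma(\rho)$. The 1-Lipschitz function $\operatorname{dist}(\cdot,TS)$ vanishes at $g(X)$, so $\Phi_0(T)\le\rho$. By compactness, $T\to T_0$ uniformly as $\rho\to0$. We also have
$$d_W(\operatorname{law}f(X),\mu_0)\le\|T_0^{-1}\|\big(\rho+|T-T_0|\big).\qquad∎$$

### A.4 Proof of Proposition 2

Take $\eta,\rho$ from Lemma 2. Write $z_i=f(X_i)$ and $g_i=Tz_i$. Let $\mu$ be the law of $z_i$ and $\mu_n$ their empirical law.

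*Step 1: the empirical law.* Take a finite sup-norm $\eta/4$-net of the 1-Lipschitz functions on $\Delta$ that vanish at $e_1$. Kantorovich duality and Hoeffding's inequality give $P(d_W(\mu_n,\mu)>\eta)\le Ce^{-cn}$.

If this bound exceeds $\delta/2$, then $\log(2/\delta)/n$ is bounded below, and the proposition is trivial because $\mathcal T$ is bounded. Otherwise, outside an event of probability $\delta/2$, Lemma 2 applies to $(T,\mu_n)$. We assume this from now on.

*Step 2: the inner fit.* Comparing the solution of (1) with $(T,z_1,\dots,z_n)$ gives
$$\Phi_{T,\mu_n}(\bar T)\le\frac2n\sum_i|\hat g_i-g_i|\le2\big(\tau+\sqrt{\mathcal E_\tau}\big).$$
Hence $|\bar T-T|\le C(\tau+\sqrt{\mathcal E_\tau})$. Each $\hat z_i$ minimizes $|\bar Tz-\hat g_i|$ over $S$, so
$$|T(\hat z_i-z_i)|\le2|\hat g_i-g_i|+2|\bar T-T|.$$
It follows that
$$|\hat z_i-z_i|\le C_1\Big(\tau+\sqrt{\mathcal E_\tau}+(|\hat g_i-g_i|-\tau)_+\Big).$$
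Choose $\tau_0\le C_1^{-2}$, so that $C_1\tau\le r=\sqrt\tau$. Then
$$b:=\frac1n\sum_i(|\hat z_i-z_i|-r)_+^2\le C\mathcal E_\tau. \tag{6}$$

*Step 3: concentration.* Condition on all $X_i$ and $\hat g_i$, which fixes the $\hat z_i$. Before corruption, the conditional mean of $H(B)$ is
$$\bar H(B)=\frac1n\sum_iW_r(\hat z_i)\,BTz_i\hat z_i^\top.$$
Each of the $K^4$ coefficients of the linear map $H$ is an average of independent variables bounded by 2. Overwriting one label changes it by at most $2/n$. By Hoeffding's inequality, with probability at least $1-\delta/2$, for all $B$,
$$|H(B)-\bar H(B)|\le\xi|B|,\qquad \xi=C\left(\sqrt{\frac{\log(2/\delta)}n}+\frac mn\right). \tag{7}$$
In the setting of Remark 1, the conditional means of the coefficients shift by at most $2n^{-1}\sum_i|q_i-g_i|$. A constant multiple of this is added to $\xi$, and the rest of the proof is unchanged.

*Step 4: the outer fit.* Let $U$ be any matrix with $\mathbf 1^\top U=0$. Since $n^{-1}\sum_i|\hat z_i-z_i|\le r+\sqrt b$, Lemma 1 gives
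$$|\bar H(U)-M_{\mu_n}(UT)|\le C(r+\sqrt b)|U|.$$
By Lemma 2(i) and (7),
$$|H(U)|\ge\big(c-Cr-C\sqrt b-\xi\big)|U|.$$
Decrease $\tau_0$ so that $Cr\le c/4$. If $C\sqrt b+\xi>c/4$, then $b+\xi$ is bounded below, and the proposition is trivial by (6). Otherwise $|H(U)|\ge c|U|/2$.

The matrix $T^{-1}$ is feasible in (2), and Lemma 1 gives $|\bar H(T^{-1})|\le b$. For $U=\hat B-T^{-1}$ we obtain
$$\tfrac c2|U|\le|H(U)|\le2|H(T^{-1})|\le2b+C\xi.$$
Finally, $|\hat B\hat T-I|\le|\hat BT-I|\le\sqrt K|U|$. Hence $|T^{-1}\hat T-I|\le2\sqrt K|U|$ and $|\hat T-T|\le2K|U|$. Combining this with (6) proves the proposition. ∎

### A.5 Proof of Theorem 2

Condition on all $2n$ inputs, and write $g_i=g(X_i)$. We have $|G|\le N_\varepsilon(3\sqrt K/\varepsilon)^{K^2}$. Some $q^0\in G$ satisfies
$$\max_i|q_i^0-g_i|\le2\sqrt K\varepsilon+\varepsilon\le\alpha.$$
For $q\in G$, put
$$h_i=(q_i-q^0_i)\,\mathbb 1\{|q_i-q_i^0|>4\alpha\},\qquad V(q)=\sum_{i=1}^{2n}|h_i|^2.$$
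If sample $i$ is used for training, it contributes $\xi_i=\langle h_i,q_i+q_i^0-2e_{\tilde Y_i}\rangle$ to $D(q,q^0)$. We have $\xi_i^2\le8|h_i|^2\le16$ and
$$\mathbb E\xi_i=|h_i|^2+2\langle h_i,q_i^0-g_i\rangle\ge|h_i|^2/2.$$
The inequality $e^{-x}\le1-x+x^2$ for $|x|\le1$ gives $\mathbb Ee^{-\xi_i/32}\le1-|h_i|^2/128$. Averaging over the coin in each pair and multiplying over pairs,
$$\mathbb E\,e^{-D(q,q^0)/32}\le e^{-V(q)/256}.$$
Let $\Lambda=\log(2|G|/\delta)$. By Markov's inequality and a union bound, with probability at least $1-\delta/2$,
$$D(q,q^0)\ge V(q)/8-32\Lambda\quad\text{for all }q\in G.$$
Since $D$ is antisymmetric, $\max_qD(q^0,q)\le32\Lambda$. The definition of $\hat g$ then gives $D(\hat g,q^0)\le32\Lambda$, and so $V(\hat g)\le512\Lambda$. For $q=\hat g$ we have $(|\hat g_i-g_i|-5\alpha)_+\le|h_i|$. Therefore
$$\mathcal E_\tau\le512\Lambda/n.$$

Unconditionally, the validation samples are i.i.d. Given the inputs, coins and training labels, their labels are independent with laws $g(X_i)$. Apply Proposition 2 with confidence parameter $\delta/2$ and $\varepsilon_0=\min\{1/2,\tau_0/(15\sqrt K)\}$. The term $\log(2/\delta)/n$ is at most its square root unless (4) is trivial. This proves (4). ∎

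### A.6 A Mixture Lemma

Our lower bounds use inputs in a finite power of $S$. Such a space embeds in $\mathbb R^d$ by a Borel injection with Borel inverse, so the constructions define problems on $\mathcal X$.

**Lemma 3.** *Let $Z\sim\mu_0$. Given $Z$, let $Z_1,\dots,Z_N$ be i.i.d. in $S$ with mean $m(Z)$. Let $X$ consist of these variables and possibly others that are independent of them given $Z$. Let $T\in\mathcal T$ have entries at least $a>0$.*

*Write $P_j$ for the law of $(X,\tilde Y)$ with noisy posterior $TZ_j$, and $\bar P$ for the law with noisy posterior $Tm(Z)$. With $v=\mathbb E|Z_1-m(Z)|^2$,*
$$\chi^2\Big(\frac1N\sum_jP_j^{\otimes n}\,\Big\|\,\bar P^{\otimes n}\Big)\le\frac{e^{nKv/a}-1}N.$$

*Proof.* The likelihood ratios $\ell_j=dP_j/d\bar P$ satisfy
$$\mathbb E_{\bar P}\,\ell_j\ell_k=1+\mathbb E\sum_y\frac{(T(Z_j-m(Z)))_y\,(T(Z_k-m(Z)))_y}{(Tm(Z))_y}.$$
This equals 1 for $j\ne k$ and is at most $1+Kv/a$ for $j=k$. The divergence is $N^{-2}\sum_{j,k}(\mathbb E_{\bar P}\ell_j\ell_k)^n-1$. ∎

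We also use Le Cam's two-point argument. Suppose two mixtures of problems, with respective matrices $T^0$ and $T^1$, produce samples within total variation $1/2$. Then any estimator errs by at least $|T^0-T^1|/2$ with probability at least $1/4$ on some component problem. A $\chi^2$ divergence at most 1 suffices for this.

Below, $T'$ denotes a regular matrix with positive entries close to $T_0$. One may take $T'=(1-t)T_0+t\mathbf 1\mathbf 1^\top/K$ for small $t>0$. Every matrix with unit column sums that is close enough to $T'$ belongs to $\mathcal T$ and has entries at least some fixed $a>0$.

### A.7 Proof of Theorem 1

**(a) implies (b).** Apply Proposition 2 with $\tau=\tau_0$ and $\mathcal E_\tau=m=0$, and integrate the tail bound.

**(b) implies (c), and (c) implies (U), for every $S$.** If two problems in $\Gamma(\rho)$ have the same observed law, supply their common $g$ as $\hat g$. By (b), their matrices differ by at most $2C/\sqrt n$ for every $n$, so they are equal.

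If (U) fails for some $T\ne T_0$, take $X=Z\sim\mu_0$ and choose a measurable $z'(Z)\in S$ with $Tz'(Z)=T_0Z$ almost surely. The two resulting problems have the same observed law and belong to every $\Gamma(\rho)$.

**(b) implies (R).** Assume (b), with $\tau\le\rho$ without loss of generality, and suppose $A\ne0$ violates (R). We construct two nearly indistinguishable mixtures of problems that share an admissible $\hat g$.

Fix $T'$ with $|T'-T_0|\le\tau/3$, and put $h=\tau/(3\sqrt K)$. Take a probability measure with support $S$, and let $Q_z$ be that measure conditioned on the open ball of radius $h$ about $z$. The range of $\Sigma_z=\int uu^\top dQ_z(u)$ contains $V_{h/2}(z)$, and hence $L(z)$.

Put $w_z=\Sigma_z^+Az$, using the pseudoinverse. For $\mu_0$-almost every $z$,
$$\int u\,\langle w_z,u\rangle\,dQ_z(u)=Az,\qquad \int\langle w_z,u\rangle\,dQ_z(u)=\mathbf 1^\top Az=0.$$
Set $w_z=0$ on the exceptional null set. For small $\eta>0$, let $I_\eta(z)=\mathbb 1\{\sqrt\eta\,|w_z|\le1\}$, and define
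$$Q^0_z=(1-\sqrt\eta)\delta_z+\sqrt\eta\,Q_z,\qquad Q^1_z(du)=Q_z^0(du)+\eta I_\eta(z)\langle w_z,u\rangle Q_z(du).$$
Both are probability measures on $S$, supported within $h$ of $z$. Their means satisfy $|m_0(z)-z|\le h\sqrt\eta$ and $m_1(z)=m_0(z)+\eta I_\eta(z)Az$. Thus
$$(I+\eta A)m_0-m_1=\eta A(m_0-z)+\eta(1-I_\eta)Az.$$
By dominated convergence, this has norm $o(\eta)$ in $L^2(\mu_0)$.

Put $T^0=T'$ and $T^1=T'(I+\eta A)^{-1}$. For small $\eta$, both lie in $\mathcal T$, have entries at least $a$, and are within $2\tau/3$ of $T_0$. Moreover,
$$|T^0-T^1|\ge c_1\eta,\qquad \int|T^0m_0-T^1m_1|^2d\mu_0=o(\eta^2), \tag{8}$$
where $c_1>0$ does not depend on $\eta$.

Let $X$ consist of $Z\sim\mu_0$ and conditionally independent variables $Z^b_j\sim Q_Z^b$, for $b\in\{0,1\}$ and $j\le N$. Problem $(b,j)$ has clean posterior $Z_j^b$ and matrix $T^b$. Supply $\hat g(X)=T_0Z$ in every problem. Since $|T^bZ_j^b-T_0Z|\le\tau$, each problem is in $\Gamma(\rho)$ and $\hat g$ is admissible for it.

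Fix $M>0$ and let $n=\lceil M^2/\eta^2\rceil$. Let $\bar P_b$ be the law with noisy posterior $T^bm_b(Z)$. By (8),
$$\mathrm{KL}(\bar P_0\|\bar P_1)\le\chi^2(\bar P_0\|\bar P_1)=o(\eta^2).$$
For small $\eta$, Pinsker's inequality puts their $n$-fold products within total variation $1/6$. By Lemma 3, for large $N$, the mixture over $j$ of the problems $(b,j)$ is within $1/6$ of $\bar P_b^{\otimes n}$.

The two-point argument now gives a problem with
$$\mathbb E|\hat T-T|\ge\frac{c_1\eta}8\ge\frac{c_1M}{8\sqrt n}.$$
Since $M$ is arbitrary, this contradicts (b).

**(c) implies (R) when $S=S_s$.** If (R) fails, take $k$ and the vector $a$ from (5), and put $A=e_ka^\top-\operatorname{diag}(a)$. Let $X=Z\sim\mu_0$. For $0<t<1$, define
$$f^0(z)=\begin{cases}z,&z\in E_k,\\(1-t)z+te_k,&z\notin E_k,\end{cases}\qquad f^1=(I+\eta A)f^0.$$
The function $f^0$ takes values in $S_s$.

Passing to $f^1$ preserves the coordinate sum and multiplies each coordinate $j\ne k$ by $1-\eta a_j$. Coordinate $k$ remains zero almost surely on $E_k$, and is at least $t-\eta|a|$ elsewhere. So for $\eta|a|<t$, $f^1$ is almost surely a probability vector with the same support as $f^0$.

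The pairs $(f^0,T')$ and $(f^1,T'(I+\eta A)^{-1})$ have the same noisy posterior and different matrices. Given any $\rho>0$, both define problems in $\Gamma(\rho)$ once $t$ and $|T'-T_0|$, and then $\eta$, are small enough. Hence (c) fails. ∎

### A.8 Proof of Theorem 3

Here constants may also depend on $\rho$. Fix $T'$ within $\rho/2$ of $T_0$. Let $\bar z$ be the mean of $\mu_0$, and put
$$T_p=\frac{T'(I-p\bar z\mathbf 1^\top)}{1-p}.$$
Its columns sum to one, and $T_p-T'=\frac p{1-p}T'(I-\bar z\mathbf 1^\top)$. Hence there is $p_0>0$ such that, for $0\le p\le p_0$, the matrix $T_p$ lies in $\mathcal T$, has entries at least $a$, is within $\rho$ of $T_0$, and satisfies $cp\le|T_p-T'|\le Cp$.

Let $X=(Z,Z_1,\dots,Z_{N-1})$ with $Z\sim\mu_0$. Independently for each $j$, let $Z_j=Z$ with probability $1-p$, and otherwise draw $Z_j$ afresh from $\mu_0$. Let $\mathcal F$ be the $N$ coordinate maps.

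The null problem has clean posterior $Z$ and matrix $T'$. Alternative $j$ has clean posterior $Z_j$ and matrix $T_p$. Every coordinate has law $\mu_0$, so all these problems lie in $\Gamma(\rho)$.

The conditional mean $m(Z)=(1-p)Z+p\bar z$ satisfies $T_pm(Z)=T'Z$. Thus the law $\bar P$ in Lemma 3 is exactly the null law. Also $v\le\mathbb E|Z_1-Z|^2\le2p$. The $\chi^2$ divergence of the mixture of alternatives from the null is therefore at most
$$\frac{e^{2nKp/a}-1}{N-1}. \tag{9}$$

*(i)* Choose $p=\min\{p_0,\ a\log N/(2Kn)\}$. Then (9) is at most 1, and the two-point argument gives the lower bound $c\min\{1,(\log N)/n\}$.

Next keep the clean posterior $Z$ and compare $T'$ with $T_{p'}$, where $p'=c'/\sqrt n$. The Kullback–Leibler divergence between the samples is at most $Cnp'^2$. For small $c'$, this gives the lower bound $c/\sqrt n$. The larger of the two bounds is at least half their sum, which proves (i).

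*(ii)* Supply $\hat g(X)=T'Z$. It is exact under the null. Under each alternative, its mean squared error is $\mathbb E|T_p(Z_j-m(Z))|^2\le2Kp$. Choose $p=\min\{p_0,\beta/(2K)\}$, and then choose $N$ so large that (9) is at most 1. The two-point argument gives the lower bound $c\beta$. ∎

## B Related Work

**Transition matrix estimation.** For deterministic labels, a classifier's confusion matrix is a natural estimator (Yao et al., 2020), and Northcutt et al. (2021) show that thresholding can tolerate certain bounded errors in predicted probabilities. In that special case, an upper bound like (4) can also be derived by combining sample splitting, as in de Juan et al. (2026), with fast classification rates (Massart & Nédélec, 2006). Our additions are the extension to posteriors far from every vertex, the necessary and sufficient condition, and the matching lower bounds. The aim of replacing a geometric envelope by sample means on validation data is due to Lin et al. (2023).

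**Sparse and volume-based factorization.** Identification from exact sparse data is well studied in dictionary learning (Aharon et al., 2006; Cohen & Gillis, 2019). The intersection argument in Appendix A.2 follows that literature, in particular Garfinkle & Hillar (2019). Their stability bounds, like those of Barbarino et al. (2025) for minimum-volume factorization, tend to zero only as the perturbation does. LOSA's bound tends to zero at a fixed perturbation level, because the outer step returns to the labels.

**Proof techniques.** Describing a union of subspaces through functions that vanish on it is the idea behind generalized PCA (Vidal et al., 2005). The quadratic bias at $\tau=0$ is an instance of Neyman orthogonality (Chernozhukov et al., 2018). Procedure (3) adapts estimation by pairwise tests (Birgé, 1983). Lemma 3 uses the second-moment method for mixtures (Ingster & Suslina, 2003). Stating lower bounds in terms of the accuracy of a supplied estimate follows Balakrishnan et al. (2023).
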